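# The cost of selecting the entire penalty function via split-sample validation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known oracle inequalities for split-sample validation charge about one model parameter for each tuned hyper-parameter. We show that in penalized linear regression the cost depends on the symmetry of the penalties rather than their number. Let the validation set choose among *all* convex penalties that are invariant under permutations and sign changes of the $p$ coefficients. This class contains every combination of lasso, ridge, bridge and sorted-$\ell_1$ penalties. For well-conditioned covariates, we prove a sharp finite-sample oracle inequality in which the whole class costs as much as $\log p$ parameters. (When $p$ exceeds a fraction of the sample size $n$, this result confines the search to sparse fits.) If the penalty may distinguish $B$ blocks of sizes $p_1,\dots,p_B$, the cost is $\sum_b\log(ep_b)$ parameters, and we give a matching lower bound. For Gaussian covariates, without sparsity or good conditioning, the cost is at most $\sqrt{Bn}$ parameters up to a logarithmic factor. The results extend to averaged $K$-fold cross-validation. They require no smoothness or strong convexity of the penalty and no lower limit on the penalty parameters.

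## 1. Introduction

Suppose we observe independent copies of $(x,y)\in\mathbb R^p\times\mathbb R$, where $y=x^\top\theta^*+\epsilon$ and $\epsilon\sim N(0,\sigma^2)$ is independent of $x$, with $\sigma>0$. Write $\Sigma=\mathbb E xx^\top$ and $\|h\|_\Sigma^2=h^\top\Sigma h$. The risk of $\theta$, meaning its excess generalization error, is $R(\theta)=\|\theta-\theta^*\|_\Sigma^2$. Given training data $T=(X_T,y_T)$ of size $n_T$, penalized regression solves

$$\min_{\theta\in\mathbb R^p}\ \frac1{2n_T}\|y_T-X_T\theta\|^2+P(\theta). \tag{1}$$

Usually $P=\sum_{j=1}^J\lambda_jP_j$, and the hyper-parameters $\lambda_j$ are chosen to minimize the error on a validation set of size $n_V$.

Bengio (2000) asked how much overfitting results from optimizing many hyper-parameters. Feng and Simon (2019) answered this for fits that are Lipschitz in $\lambda$. If $R^*$ is the error of the best fit in the family, the selected fit exceeds it by at most the order of

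$$\frac{J\log n}{n_V}+\sqrt{\frac{J\log n}{n_V}R^*}. \tag{2}$$

They concluded that methods like the elastic net need not stop at two penalties. Their bound still sets a budget of about $n_VR^*$ hyper-parameters. For the $p$ weights of SLOPE (Bogdan et al., 2015), it is no better than the error of least squares on the validation set. It says nothing about choosing the shape of the penalty freely.

The goal of this paper is to show that there is no such budget for the penalties most often combined in practice. These penalties are convex and treat the coefficients symmetrically. For well-conditioned covariates we prove that, however many of them are combined, $J\log n$ in (2) can be replaced by $\log(ep)$. When $p$ is polynomial in $n$, the entire penalty function therefore costs what (2) charges for one hyper-parameter. If the penalty is symmetric only within blocks, each block contributes one logarithm, and this order is exact. A second inequality, with a larger remainder, covers dense fits in high dimensions and badly conditioned covariates.

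The main idea is to change coordinates. A fit need not be uniformly Lipschitz in the penalty parameters. It is, however, Lipschitz in two sorted lists: its largest residual correlations and its smallest coefficients. Sorted lists form a cone of logarithmic statistical dimension. We also show that, for any accurate fit, both lists are nearly constant.

To our knowledge, earlier finite-sample bounds for tuning several penalties by validation grow at least linearly in $J$. The general theorems of Lecué and Mitchell (2012) and Feng and Simon (2019) allow other rates, but take a complexity bound as input. Bounds for tuning across independent problem instances also grow with $J$ (Le, Nguyen and Nguyen, 2026; Nguyen and Nguyen, 2026). Order restrictions are known to make tuning cheap for linear smoothers (Beran and Dümbgen, 1998; Bellec and Yang, 2020).

Symmetric convex penalties have been studied as a class for independent Gaussian covariates with $p$ proportional to $n$. Celentano and Montanari (2022) bound their risk from below, and Celentano (2019) shows that they behave like separable penalties. Hu and Lu (2019) derive optimal SLOPE weights when the distribution of the coefficients is known. Zhang and Bu (2021) give algorithms for tuning those weights. These works do not give an oracle inequality for validation over the class.

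Section 2 states the oracle inequalities. Section 3 describes the set of penalized fits and gives examples. Section 4 contains lower bounds. A theorem for general estimation procedures and all proofs are in the Supplementary Materials.

## 2. Oracle Inequalities

Fix a partition of the coordinates into $B$ blocks of sizes $p_1,\dots,p_B$, and put

$$D=\sum_{b=1}^B\log(ep_b)\le B\log(ep/B).$$

The main case is $B=1$.

**Definition 1.** Let $\mathcal P$ be the class of proper convex functions $P:\mathbb R^p\to(-\infty,\infty]$ that are invariant under sign changes of coordinates and under permutations within blocks. A *fit* is any minimizer of (1) for any $P\in\mathcal P$. Let $\mathcal F(T)$ be the set of fits, and let $\mathcal F_s(T)$ be the set of fits with at most $s$ nonzero entries.

A penalty need not be additive over coordinates or blocks, and minimizers need not be unique.

### 2.1 A single training/validation split

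Split the $n$ observations into $T$ and $V=(X_V,y_V)$, with $n_V\le n_T$. Let $\Theta$ be a nonempty family of fits that depends only on $T$. Its oracle risk is $R^*=\inf_{\theta\in\Theta}R(\theta)$. We consider any fit $\hat\theta$ with

$$\|y_V-X_V\hat\theta\|\le\|y_V-X_V\theta\|\quad\text{for all }\theta\in\Theta. \tag{3}$$

This includes the validation minimizer over $\Theta$. It also includes the result of any search over further penalties that starts from that minimizer and lowers the validation loss.

All our remainders have the form

$$\delta(d,\nu,R)=\frac{\nu^2d}{n_V}+\sqrt{\frac d{n_V}\,R\,(R+\nu^2)} .$$

For $R\le\nu^2$, this is of the order of a $d$-parameter error term plus its geometric mean with $R$, as in (2).

**Assumption 1.** For some $\kappa\ge1$, the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$, and the sub-Gaussian norm of $x^\top h$ is at most $\kappa\|h\|_\Sigma$ for all $h$.

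**Theorem 1.** *Under Assumption 1 there are $c,C>0$, depending only on $\kappa$, such that the following holds. Let $1\le s\le p$ and $t\ge1$ satisfy*

$$s\log(ep/s)\le cn_T,\qquad D+t\le cn_V,$$

*and suppose $\|\theta^*\|_\Sigma\le\sigma e^{n_V}$. Let $\Theta\subseteq\mathcal F_s(T)$. With probability at least $1-Ce^{-t}$, every $\hat\theta\in\mathcal F_s(T)$ satisfying (3) obeys*

$$R(\hat\theta)\le R^*+C\,\delta(D+t,\sigma,R^*).$$

If $p\le cn_T$, we may take $s=p$ and $\Theta=\mathcal F(T)$, so the search is unrestricted. In higher dimensions it covers all fits with up to order $n_T/\log p$ nonzero entries. The true $\theta^*$ need not be sparse, and its size does not enter the remainder.

The remainder is negligible as soon as the signal has many more than $D$ detectable coefficients.

**Corollary 1.** *In Theorem 1, let $\kappa$ be fixed, $n_V\asymp n_T$ and $D=o(n_V)$. If $\#\{j:|\theta_j^*|\ge\sigma/\sqrt{n_T}\}/D\to\infty$, then $R(\hat\theta)\le(1+o_p(1))R^*$.*

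The next result removes the sparsity restriction and almost all dependence on conditioning. Let $\mathcal F_+(T)$ be the set of fits with $X_T\theta\ne y_T$. If $P$ is minimized only at zero, all its fits lie in $\mathcal F_+(T)$ whenever $y_T\neq0$, however weak the penalty is. Some exclusion is needed, because $P=0$ admits every interpolant.

**Theorem 2.** *Let $x\sim N(0,\Sigma)$ with $\Sigma$ positive definite. Let $\kappa_0$ be the condition number of the covariance matrix of $(x,y)$, and put*

$$\sigma_y^2=\mathbb Ey^2,\qquad L=\log(np)+\log\log(e\kappa_0),\qquad d_+=L\sqrt{Bn}.$$

*There are absolute constants $c,C>0$ such that the following holds if $d_+\le cn_V$ and $\Theta\subseteq\mathcal F_+(T)$. With probability at least $1-Ce^{-d_+}$, every $\hat\theta\in\mathcal F_+(T)$ satisfying (3) obeys*

$$R(\hat\theta)\le R^*+C\,\delta(d_+,\sigma_y,R^*).$$

Take $B=1$, $n_V\asymp n$, bounded $\sigma_y$ and $\Theta=\mathcal F_+(T)$. Then $R(\hat\theta)-R^*\to0$ in probability provided $\log p+\log\log(e\kappa_0)=o(\sqrt n)$.

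### 2.2 Cross-validation

Divide the data into $K\ge2$ folds $V_i$ of size $n_V=n/K$, with complements $T_i$. Let $\{P_\lambda:\lambda\in\Lambda\}$ be any subset of $\mathcal P$, and let $\hat\theta_i(\lambda)$ minimize (1) on $T_i$ with penalty $P_\lambda$. Let $\hat\lambda$ minimize the average validation loss. Following Lecué and Mitchell (2012) and Feng and Simon (2019), we study the averaged estimator. It and its oracle risk are

$$\bar\theta=\frac1K\sum_{i=1}^K\hat\theta_i(\hat\lambda),\qquad R_K^*=\inf_{\lambda\in\Lambda}\frac1K\sum_{i=1}^KR(\hat\theta_i(\lambda)).$$

**Theorem 3.** *Under the conditions of Theorem 1, restrict $\Lambda$ to those $\lambda$ whose $K$ fits all have at most $s$ nonzero entries, and suppose this set is nonempty. With probability at least $1-CKe^{-t}$,*

$$R(\bar\theta)\le R_K^*+C\,\delta(D+t+\log n_V,\ \sigma,\ R_K^*).$$

*Under the conditions of Theorem 2, restrict $\Lambda$ instead to those $\lambda$ whose fits lie in the sets $\mathcal F_+(T_i)$. The inequality then holds with remainder $C\delta(d_+,\sigma_y,R_K^*)$, with probability at least $1-CKe^{-d_+}$.*

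Unlike those earlier results, Theorem 3 needs no tail assumption on the fitted models and no truncation of their coefficients.

## 3. Penalized regression models

### 3.1 The set of all fits

For $a\in\mathbb R^p$, let $a^\downarrow$ list the absolute values of $a$ in decreasing order within each block. Let

$$v(\theta)=X_T^\top(y_T-X_T\theta)/n_T$$

be the vector of residual correlations. The first lemma is a standard property of invariant convex functions (Lewis, 1996). It removes the penalty from the description of a fit.

**Lemma 1.** *A vector $\theta$ is a fit if and only if $\langle v(\theta),\theta\rangle=\langle v(\theta)^\downarrow,\theta^\downarrow\rangle$. In that case $v_j(\theta)\theta_j\ge0$ for every $j$, and $\theta$ minimizes (1) for the blockwise SLOPE penalty $P(\theta')=\langle v(\theta)^\downarrow,\theta'^\downarrow\rangle$.*

Choose integers $0\le k_b\le p_b$. Call the first $k_b$ sorted positions of block $b$ its *head* and the other positions its *tail*. With $H$ the union of the heads, define

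$$\Psi(\theta)=\big(v(\theta)^\downarrow_H,\ \theta^\downarrow_{H^c}\big).$$

**Lemma 2.** *Suppose $\bar\kappa^{-1}\|h\|^2\le\|X_Th\|^2/n_T\le\bar\kappa\|h\|^2$ for all $4s$-sparse $h$. Then, for any choice of heads,*

$$\|\theta-\theta'\|\le2\bar\kappa^2\,\|\Psi(\theta)-\Psi(\theta')\|\qquad\text{for all }\theta,\theta'\in\mathcal F_s(T).$$

The two fits may come from unrelated penalties. Moreover, $\Psi$ does not record which coordinate occupies which position. So the validation set can choose sorted magnitudes, but the training set then determines the support, signs and ordering.

### 3.2 Examples

In these examples Theorem 1 is subject to its sparsity restriction when $p>cn_T$.

**Example 1 (Any number of penalties).** Let $P=\sum_{j=1}^J\lambda_jP_j$ with $\lambda\in[0,\infty)^J$. The $P_j$ may be $\ell_q$ norms with $q\ge1$, their convex powers, Huber penalties, or other convex functions invariant under signed permutations. Then $D=\log(ep)$ for every $J$. The same holds for $P(\theta)=\sum_j\rho(\theta_j)$ with $\rho$ ranging over all even convex functions.

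**Example 2 (SLOPE).** Let $P(\theta)=\sum_j\lambda_j\theta^\downarrow_j$ with $\lambda_1\ge\dots\ge\lambda_p\ge0$. There are $p$ hyper-parameters, and again $D=\log(ep)$. By Lemma 1, this family already produces every fit in Example 1.

**Example 3 (Multiple elastic nets).** Feng and Simon (2019) give each of $B$ blocks an elastic net with one tuned weight in $[n^{-t_{\min}},1]$ and a fixed positive ridge proportion. Their single-split bound charges at least order $B\log n$ parameters. Theorem 1 charges $B\log(ep/B)$, and it lets both elastic net weights range over $[0,\infty)$. The bound is unchanged if we add group lasso terms and an arbitrary symmetric convex function on each block.

## 4. Lower bounds

The quantity $D$ has the right order for every partition.

**Theorem 4.** *There are absolute constants $c,C>0$ such that the following holds. Let $x\sim N(0,I_p)$, $\theta^*=0$ and $n_T=n_V\ge Cp$. Let $\hat\theta$ minimize the validation loss over $\Theta=\mathcal F(T)$. Then $R^*=0$ and*

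$$\Pr\big(R(\hat\theta)\ge c\,\sigma^2D/n_V\big)\ge c.$$

Taking $B=p$ shows that the cost returns to $p$ parameters without permutation symmetry. Convexity and conditioning are also needed for a logarithmic cost. In the next two examples, $B=1$, $\theta^*=(p,p-1,\dots,1)$, and $n_T=n_V=m\to\infty$ with $p$ fixed. We minimize the validation loss over all fits.

**Example 4 (Non-convex penalties).** Let $x\sim N(0,I_p)$, and drop convexity from Definition 1. Then $m(R(\hat\theta)-R^*)/\sigma^2$ converges in law to $\chi_p^2$.

**Example 5 (Strong correlation).** Keep convexity, and let $x_j=\tilde x_j+\dots+\tilde x_p$ with $\tilde x\sim N(0,I_p)$. The condition number of $\Sigma$ is of order $p^2$. Then $m(R(\hat\theta)-R^*)/\sigma^2$ converges to a law with mean $p/2$.

## 5. Discussion

For well-conditioned linear regression, the cost of tuning convex penalties is governed by the blocks of covariates that the penalties can tell apart. Once the blocks are fixed, further penalties do not increase the worst-case order of that cost. Splitting a block does increase it.

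The results have limits. We assume a linear model with Gaussian noise, whereas (2) holds for general regression functions. For well-conditioned covariates and dense fits with $p>cn_T$, we prove only Theorem 2, and we do not know whether the logarithmic cost persists. We do not analyze refitting on the full sample. Finally, we give no efficient algorithm for minimizing the validation loss over all of $\mathcal P$. Condition (3) does show that a local search from a tuned baseline is safe: its risk exceeds the baseline's oracle risk by at most the remainder.

## A. Supplementary Materials

Constants $c,C$ may change from line to line. The Gaussian width of a set $S$ is $w(S)=\mathbb E\sup_{a\in S}\langle g,a\rangle$, where $g$ is standard normal. We use the following facts; see Vershynin (2018) for the first two.

**(F1)** If $\|f(a)-f(a')\|\le\|\psi(a)-\psi(a')\|$ on $S$, then $w(f(S))\le w(\psi(S))$ (Sudakov–Fernique). A set of $M$ points at mutual distance at least $r$ has width at least $cr\sqrt{\log M}$ (Sudakov).

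**(F2)** An $r$-Lipschitz function of $g$ deviates from its mean in a given direction by more than $r\sqrt{2t}$ with probability at most $e^{-t}$. For $M$ sets in the centered ball of radius $r$, $w(\bigcup_iS_i)\le\max_iw(S_i)+r\sqrt{2\log M}$.

**(F3)** The projection of $g$ onto the cone of nonincreasing vectors in $\mathbb R^m$ has expected squared norm $\sum_{j\le m}1/j\le\log(em)$ (Amelunxen et al., 2014). Let $\mathcal M$ be the cone of vectors that are nonincreasing on each head and each tail. It follows that $\{a\in\mathcal M:\|a\|\le r\}$ has width at most $r\sqrt{2D}$.

**(F4)** Let $U$ have $m$ independent isotropic sub-Gaussian rows, and let $S$ lie in the centered ball of radius $r$. For $u\ge1$, with probability at least $1-2e^{-u}$,
$$\sup_{a\in S}\big|\|Ua\|-\sqrt m\|a\|\big|\le C\big(w(S)+r\sqrt u\big),$$
where $C$ depends only on the sub-Gaussian norm (Liaw et al., 2017).

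### A.1 A single training/validation split

We first convert a width bound into an oracle inequality by a standard peeling argument. Fix $T$ and sets $\emptyset\ne\Theta\subseteq\mathcal F\subseteq\mathbb R^p$. Define

$$W(r)=w\{\Sigma^{1/2}(\theta-\theta^*):\theta\in\mathcal F,\ R(\theta)\le r^2\},$$

with $W(r)=0$ if the set is empty, and

$$Z(\theta)=\frac{\|y_V-X_V\theta\|^2-\|\epsilon_V\|^2}{n_V}-R(\theta).$$

**Theorem 5.** *Suppose $\Sigma^{-1/2}x$ has sub-Gaussian norm at most $\kappa$. Let $d\ge1$, $\nu\ge\sigma$ and $\Delta=\sqrt{d/n_V}$, and let $N\ge2$ be an integer. Suppose*

$$W(r)\le C_0r\sqrt d\ \text{ for all }r\ge\nu\Delta,\qquad \sup_{\mathcal F}R\le4^N\nu^2\Delta^2. \tag{4}$$

*There are $c,C>0$, depending only on $\kappa$ and $C_0$, such that if $d+\log N\le cn_V$, then both statements below hold with probability at least $1-Ce^{-d}$.*

1. *Every $\hat\theta\in\mathcal F$ satisfying (3) has $R(\hat\theta)\le R^*+C\delta(d,\nu,R^*)$.*
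2. *Every $\theta\in\mathcal F$ has $|Z(\theta)|\le C\delta(d+\log N,\nu,R(\theta))$.*

*Proof.* Fix $r_0\ge\nu\Delta$. For $0\le\ell\le N$, put $r_\ell=2^\ell r_0$ and $\Delta_\ell^2=(d+2\log(\ell+1))/n_V$. Then $\Delta_\ell\le\min(2\sqrt c,\ \Delta\sqrt{2\ell+1})$.

Apply (F4) with $u=n_V\Delta_\ell^2$ to the rows $(\Sigma^{-1/2}x_i,\epsilon_i/\sigma)$. Take for $S$ the vectors $(\Sigma^{1/2}h,\tau)$ with $h\in\mathcal F-\theta^*$, $\|h\|_\Sigma\le r_\ell$ and $\tau\in\{0,\pm r_\ell\}$. Uniformly over this set,

$$\big|\,\|X_Vh+\tau\epsilon_V/\sigma\|^2/n_V-\|h\|_\Sigma^2-\tau^2\big|\le Cr_\ell^2\Delta_\ell.$$

Subtracting the cases $\tau=\pm r_\ell$ gives $|\langle X_Vh,\epsilon_V\rangle|/n_V\le C\sigma r_\ell\Delta_\ell$. The failure probabilities sum to at most $4e^{-d}$. Outside that event,

$$\sup_{\theta\in\mathcal F:\,R(\theta)\le r_\ell^2}|Z(\theta)|\le C_1(r_\ell^2+\nu r_\ell)\Delta_\ell\qquad(0\le\ell\le N). \tag{5}$$

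For statement 2, take $r_0=\nu\Delta$ and the smallest $\ell$ with $R(\theta)\le r_\ell^2$.

For statement 1, take $r_0^2=R^*+\nu^2\Delta^2$. The right side of (5) is at most $C_1r_\ell^2(2\sqrt c+2^{-\ell}\sqrt{2\ell+1})$. Members of $\Theta$ with risk close to $R^*$ therefore have $R+Z\le(1+3C_1)r_0^2$.

Choose $c$ small and a constant $\ell_0$ large. For $\ell>\ell_0$, every point with $r_{\ell-1}^2<R\le r_\ell^2$ then has $R+Z\ge r_\ell^2/8>(1+3C_1)r_0^2$. So (3) forces $R(\hat\theta)\le r_{\ell_0}^2$. Now (3) and (5) at $\ell_0$ give

$$R(\hat\theta)-R^*\le C(r_0^2+\nu r_0)\Delta\le C\delta(d,\nu,R^*).\qquad\square$$

### A.2 Symmetric convex penalties

Let $G$ be the group generated by sign changes and within-block permutations. The rearrangement inequality states that

$$\langle a,a'\rangle\le\max_{\pi\in G}\langle a,\pi a'\rangle=\langle a^\downarrow,a'^\downarrow\rangle. \tag{6}$$

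In particular, $\|a^\downarrow-a'^\downarrow\|\le\|a-a'\|$. If $I$ consists of an initial segment of the sorted positions in each block, then also

$$\|(a^\downarrow-a'^\downarrow)_I\|\le\max_{|S|\le2|I|}\|(a-a')_S\|. \tag{7}$$

To see this, let $S$ contain the coordinates that occupy the positions $I$ in $a$ or in $a'$. Setting all other coordinates to zero changes neither sorted vector on $I$, and sorting is a contraction.

**Proof of Lemma 1.** Write $v=v(\theta)$. The vector $\theta$ minimizes (1) exactly when $v\in\partial P(\theta)$. In that case $0=P(\pi\theta)-P(\theta)\ge\langle v,\pi\theta-\theta\rangle$ for all $\pi\in G$. This gives equality in (6), and a single sign change gives $v_j\theta_j\ge0$.

Conversely, suppose the equality holds. By (6), $P(\theta')=\langle v^\downarrow,\theta'^\downarrow\rangle$ belongs to $\mathcal P$ and is at least $\langle v,\theta'\rangle$, with equality at $\theta$. So $v\in\partial P(\theta)$. $\square$

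**Proof of Lemma 2.** Put $A=X_T/\sqrt{n_T}$, $h=\theta-\theta'$, $v=v(\theta)$ and $v'=v(\theta')$. Then $v-v'=-A^\top Ah$. Expand the inner product below, using Lemma 1 on the two matched terms and (6) on the two cross terms:

$$\bar\kappa^{-1}\|h\|^2\le-\langle\theta-\theta',v-v'\rangle\le-\langle\theta^\downarrow-\theta'^\downarrow,\ v^\downarrow-v'^\downarrow\rangle.$$

The heads contribute at most $\|h\|\,\|(v^\downarrow-v'^\downarrow)_H\|$ to the right side.

The vector $\theta^\downarrow-\theta'^\downarrow$ is supported on initial segments $I$ of total length at most $2s$. By (7),

$$\|(v^\downarrow-v'^\downarrow)_I\|\le\max_{|S|\le4s}\|A_S^\top Ah\|\le\bar\kappa\|h\|.$$

So the tails contribute at most $\bar\kappa\|h\|\,\|(\theta^\downarrow-\theta'^\downarrow)_{H^c}\|$. Add the two bounds and divide by $\|h\|$. $\square$

### A.3 Proof of Theorem 1

The class $\mathcal P$ is closed under rescaling, so we may rescale $y$ to make $\sigma^2=n_T$. Put $A=X_T/\sqrt{n_T}$, $z=\epsilon_T/\sigma$ and $\xi=A^\top z$. Then $z$ is standard normal and

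$$v(\theta)=\xi-A^\top A(\theta-\theta^*).$$

Apply (F2) and (F4) to the unit $\Sigma$-spheres of the subspaces spanned by $\theta^*$ and at most $4s$ coordinate vectors. Their union has width at most $C\sqrt{s\log(ep/s)}$ after multiplication by $\Sigma^{1/2}$. Set $\bar\kappa=2\kappa$. For $c$ small, with probability at least $1-2e^{-t}$,

$$\bar\kappa^{-1}\|h\|^2\le\|Ah\|^2\le\bar\kappa\|h\|^2\quad\text{on all these subspaces.} \tag{8}$$

Condition on such an $A$.

Let $S$ index the $s$ largest entries of $|\theta^*|$. Define $a_j=\min(|\theta_j^*|,1)$ for $j\in S$, and

$$Q=\|a\|^2+\|\theta^*_{S^c}\|^2.$$

Let $k_b$ be the number of $j\in S$ in block $b$ with $|\theta_j^*|\ge1$, and use these numbers to define the heads. With $k=\sum_bk_b$, we have

$$k\le s,\qquad k+\|\theta^{*\downarrow}_{H^c}\|^2\le Q. \tag{9}$$

The next lemma shows that no fit has squared error much below $Q$. Bellec (2018) gives related lower bounds for convex estimators.

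**Lemma 3.** *With probability at least $1-e^{-t}$, every $\theta\in\mathcal F_s(T)$ satisfies $Q\le C(\|\theta-\theta^*\|^2+t)$.*

*Proof.* Let $h=\theta-\theta^*$. Since $\theta$ is $s$-sparse, $\|\theta^*_{S^c}\|\le\|h\|$. For $j\in S$ define

$$f_j(z)=a_j\min\{1,(-\operatorname{sgn}(\theta_j^*)\xi_j)_+\}.$$

If $|h_j|\ge a_j$, then $f_j\le|h_j|$. Otherwise $\theta_j$ is nonzero and has the sign of $\theta_j^*$. Lemma 1 then gives $\operatorname{sgn}(\theta_j^*)v_j(\theta)\ge0$, so $f_j\le|(A^\top Ah)_j|$. By (8),

$$\|f(z)\|\le\|h\|+\|A_S^\top Ah\|\le(1+\bar\kappa)\|h\|.$$

The left side does not depend on $\theta$ and is $\sqrt{\bar\kappa}$-Lipschitz in $z$. Each $\xi_j$ is centered normal with variance at least $1/\bar\kappa$, so $\mathbb E\|f\|\ge\|\mathbb Ef\|\ge c\|a\|$. Now (F2) gives $\|a\|\le C(\|h\|+\sqrt t)$. $\square$

The largest noise correlations can be of size $\sqrt{\log p}$, but they lie close to one another.

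**Lemma 4.** *Let $m_b$ be the $k_b$-th largest entry of $|\xi|$ in block $b$, for blocks with $k_b\ge1$. With probability at least $1-2e^{-t}$,*

$$\sum_b\sum_{j\le k_b}(\xi^\downarrow_{b,j}-m_b)^2\le C(k+D+t).$$

*Proof.* Only the blocks with $k_b\ge1$ matter, and there are at most $k$ of them. Let $\tau=(\tau_b)$ be nonnegative integers indexed by these blocks. Let $g_\tau(z)$ be $\xi$ soft-thresholded at $\tau_b$ in each such block, and zero in the other blocks. Let $E_\tau$ be the set of $z$ for which $g_\tau(z)$ is $k$-sparse. Define

$$M(z)=z-\eta Ag_\tau(z),\qquad \eta=1/(2\bar\kappa).$$

For $z,z'\in E_\tau$, let $S'$ be the union of the two supports. By (8),

$$\|A(g_\tau(z)-g_\tau(z'))\|\le\sqrt{\bar\kappa}\,\|A_{S'}^\top(z-z')\|\le\bar\kappa\|z-z'\|.$$

So $M$ is injective on $E_\tau$. It is piecewise affine, and almost everywhere on $E_\tau$ its Jacobian is $I-\eta A_{S''}A_{S''}^\top$ for some $|S''|\le k$. The determinant is at least $2^{-k}$. Also $\langle\xi,g_\tau\rangle\ge\|g_\tau\|^2$, so $\|M(z)\|^2\le\|z\|^2-\eta\|g_\tau\|^2$ on $E_\tau$. Since $M(E_\tau)$ has Gaussian measure at most one, a change of variables gives

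$$\mathbb E\big[1_{E_\tau}\exp(\eta\|g_\tau\|^2/2)\big]\le2^k.$$

Sum over $\tau$ with weights $\prod_b2^{-\tau_b-1}$ and apply Markov's inequality. With probability at least $1-e^{-t}$,

$$\|g_\tau(z)\|^2\le C\Big(t+k+\sum_b\tau_b\Big)\quad\text{for every }\tau\text{ with }z\in E_\tau.$$

Take $\tau_b=\lceil m_b\rceil$. Then $z\in E_\tau$, and the sum in the lemma is at most $2\|g_\tau\|^2+2k$.

Finally, $\sum_b\tau_b\le2k+Y^2$, where $Y^2=\sum_{b:k_b\ge1}(\xi^\downarrow_{b,1})^2$. The variable $Y$ is a supremum of $\langle z,Au\rangle$ over certain $k$-sparse unit vectors $u$, so it is $\sqrt{\bar\kappa}$-Lipschitz. The usual bound for Gaussian maxima gives $\mathbb EY^2\le CD$. By (F2), $Y^2\le C(D+t)$ with probability at least $1-e^{-t}$. $\square$

We now verify (4) with $\mathcal F=\mathcal F_s(T)$, $d=D+t$ and $\nu=\sigma$. Let $\psi_0$ equal $m_b$ on the head of block $b$ and zero on all tails. Then $\Psi(\theta)-\psi_0\in\mathcal M$. With $h=\theta-\theta^*$, (7) and (8) give

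$$\|(v(\theta)^\downarrow-\xi^\downarrow)_H\|\le\bar\kappa\|h\|,\qquad \|\theta^\downarrow_{H^c}\|\le\|h\|+\|\theta^{*\downarrow}_{H^c}\|.$$

Combining these with (9) and Lemmas 3 and 4,

$$\|\Psi(\theta)-\psi_0\|\le C\big(\|\theta-\theta^*\|+\sqrt d\big)\qquad\text{for all }\theta\in\mathcal F_s(T).$$

If $r\ge\sigma\sqrt{d/n_V}$, then $r\ge\sqrt d$, because $\sigma^2=n_T\ge n_V$. Thus $\Psi-\psi_0$ maps the members of $\mathcal F_s(T)$ with risk at most $r^2$ into $\{a\in\mathcal M:\|a\|\le Cr\}$. Lemma 2, (F1) and (F3) yield

$$W(r)\le Cr\sqrt D.$$

For the second part of (4), the inequality $\langle v(\theta),\theta\rangle\ge0$ implies $\|X_T\theta\|\le\|y_T\|$. With probability at least $1-e^{-t}$ we have $\|z\|\le2\sqrt{n_T}$, and then (8) gives $\|\theta\|_\Sigma\le C(\|\theta^*\|_\Sigma+\sigma)$. So we may take $N=\lceil Cn_V\rceil$. Since $n_V\ge1/c$, the ratio $(d+\log N)/n_V$ is as small as required when $c$ is small. Theorem 5 completes the proof. $\square$

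**Proof of Corollary 1.** The number of coefficients in the statement is at most $Q$. In the original units, Lemma 3 gives $Q\le C(n_TR^*/\sigma^2+t)$. Let $t\to\infty$ slowly enough that $t=o(Q)$ and $t=o(n_V)$. Then $\delta(D+t,\sigma,R^*)/R^*\to0$ in probability. $\square$

### A.4 Proof of Theorem 2

We show that every fit nearly maximizes one of a limited number of Gaussian processes. A small rotation of the underlying Gaussian vector then bounds the width of the near-maximizers. The rotation estimate is the argument of Maurey and Pisier (Pisier, 1986), stopped at a small angle.

**Lemma 5.** *Let $\Phi$ be $r$-Lipschitz, let $g,g'$ be independent standard normal vectors, and put $g_\eta=g\cos\eta+g'\sin\eta$ for $\eta>0$. With probability at least $1-e^{-u}$ over $g$,*

$$\mathbb E_{g'}\Phi(g_\eta)-\Phi(g)\le\eta r\sqrt{2u}.$$

*Proof.* For smooth $\Phi$, we have $\Phi(g_\eta)-\Phi(g)=\int_0^\eta\langle\nabla\Phi(g_\tau),\dot g_\tau\rangle\,d\tau$. For each $\tau$, the vectors $g_\tau$ and $\dot g_\tau$ are independent and standard normal. Jensen's inequality gives

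$$\mathbb E\exp\{\lambda(\Phi(g_\eta)-\Phi(g))\}\le\exp(\lambda^2\eta^2r^2/2).$$

This extends to Lipschitz $\Phi$ by smoothing. Apply Jensen's inequality in $g'$ and then Chernoff's bound. $\square$

Rescale $(x,y)$ by a common factor so that $\sigma_y=1$. Its covariance matrix then has eigenvalues in $[1/\kappa_0,\kappa_0]$. In this proof write $X=X_T$, $y=y_T$, $d=d_+$ and $\Delta=\sqrt{d/n_V}$. Put

$$\eta=d/n\in[1/n,1],\qquad\Gamma=(np\kappa_0)^{Cn},$$

with $C$ a large constant. Note that $\log\log\Gamma\le CL$ and $BL^2/\eta=d$.

**Step 1: crude bounds.** With probability at least $1-Ce^{-n_T}$:

- $\|y\|+\|X\theta^*\|\le C\sqrt n$;
- the matrix $[X,y]$ has operator norm at most $\Gamma$;
- every set of at most $n_T$ of its columns has smallest singular value at least $1/\Gamma$.

The first two claims are standard tail bounds. For the third, fix such a set. Given its other members, each column is normal with covariance at least $I/\kappa_0$. It therefore lies within distance $\tau$ of their span with probability at most $\tau\sqrt{\kappa_0}$. Take a union bound over at most $n(p+2)^n$ choices. The smallest singular value is at least $n^{-1/2}$ times the least of these distances.

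On this event, let $\theta\in\mathcal F_+(T)$ have residual $\hat\epsilon=y-X\theta$, and put $u=\hat\epsilon/\|\hat\epsilon\|$. By Lemma 1,

$$m:=\langle u,y\rangle=\|\hat\epsilon\|+\sum_j|X_j^\top u|\,|\theta_j|>0.$$

The set $S=\{j:|X_j^\top u|<\Gamma^{-2}\}$ has fewer than $n_T$ elements, since otherwise a square submatrix would violate the singular value bound. Also $\|\theta_{S^c}\|_1\le\Gamma^2m$. Hence

$$\Gamma^{-1}(1+\|\theta_S\|^2)^{1/2}\le\|y-X_S\theta_S\|\le2\Gamma^3m.$$

Since $m\le\Gamma$, we obtain

$$m\ge\tfrac12\Gamma^{-4},\qquad\|\theta\|\le3\Gamma^5. \tag{10}$$

In particular, the second part of (4) holds with $\nu=1$ and $N=\lceil C\log\Gamma\rceil$, so that $\log N\le Cd$.

**Step 2: each fit maximizes a Gaussian process.** Let $\mu=\Sigma\theta^*$, and let $\Sigma_0=\Sigma-\mu\mu^\top$ be the conditional covariance of the covariates given the response. Put $u_0=y/\|y\|$ and $X_\perp=(I-u_0u_0^\top)X$. Gaussian conditioning gives

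$$X^\top u_0=\|y\|\mu+\Sigma_0^{1/2}g,$$

where $g$ is standard normal and independent of $(y,X_\perp)$.

For any $\theta'$, define $q(\theta')=(\|X_\perp\theta'\|,\ \theta'^\downarrow)$, treating the first entry as an extra block. For $\theta\in\mathcal F_+(T)$, define

$$\alpha=\langle\hat\epsilon,u_0\rangle>0,\qquad\omega=\alpha^{-1}\big(\|X_\perp\theta\|,\ (X^\top\hat\epsilon)^\downarrow\big).$$

Since $\hat\epsilon=\alpha u_0-X_\perp\theta$, we have $\alpha X^\top u_0=X^\top\hat\epsilon+X_\perp^\top X_\perp\theta$. By (6), Cauchy–Schwarz and Lemma 1,

$$\langle X^\top u_0,\theta'\rangle\le\langle\omega,q(\theta')\rangle\quad\text{for all }\theta',\text{ with equality at }\theta'=\theta. \tag{11}$$

In particular, $\langle\omega,q(\theta)\rangle=\|y\|-\alpha\le\|y\|$. By (10) and the identity $\|\hat\epsilon\|/\alpha=\|y\|/m$, all entries of $\omega$ and $q(\theta)$ are at most $\Gamma^7$.

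**Step 3: rounding.** Consider one block $a_1\ge a_2\ge\dots\ge0$. Round each positive entry down to an integer power of $1+\eta$, obtaining $\tilde a$. Then set to zero the entries below $\max(\eta\tilde a_1/p,\Gamma^{-10})$. The result $\bar a$ satisfies

$$0\le a_j-\bar a_j\le\eta\bar a_j+2\eta\bar a_1/p+2\Gamma^{-10}. \tag{12}$$

If $a_1\le\Gamma^7$, there are at most $C\eta^{-1}\log\Gamma$ possibilities for $\bar a_1$. Given $\bar a_1$, there are at most $C\eta^{-1}\log(ep/\eta)$ possible levels, and their multiplicities determine $\bar a$. So there are at most $\exp(CL^2/\eta)$ rounded blocks.

Call the pair $(\bar\omega,\overline{q(\theta)})$ the *code* of $\theta$. On the event of Step 1, all codes belong to a deterministic list of size at most $\exp(CBL^2/\eta)=e^{Cd}$.

Suppose $q(\theta')$ has the same rounding as $q(\theta)$. Multiply the bounds (12) for $\omega$ and for $q$, and sum over coordinates. Within a block,

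$$\sum_j(\bar\omega_j+2\bar\omega_1/p)(\bar q_j+2\bar q_1/p)\le\sum_j\bar\omega_j\bar q_j+8\bar\omega_1\bar q_1\le9\sum_j\bar\omega_j\bar q_j.$$

The terms involving $\Gamma^{-10}$ total at most $\Gamma^{-2}$. Therefore

$$|\langle\omega-\bar\omega,\ q(\theta')-q(\theta)\rangle|\le9\eta^2\|y\|+\Gamma^{-2}\le C\eta^2\sqrt n. \tag{13}$$

**Step 4: the width of one code.** Condition on $(y,X_\perp)$ only. Fix a code $(\bar\omega,\bar q)$ from the list and a radius $r=2^\ell\Delta$ with $0\le\ell\le N$. Let $\mathcal K$ be the set of all $\theta'\in\mathbb R^p$ with $R(\theta')\le r^2$ and $\overline{q(\theta')}=\bar q$. We may ignore empty sets. Put $f(\theta')=\Sigma_0^{1/2}(\theta'-\theta^*)$ and

$$\Phi(g)=\sup_{\theta'\in\mathcal K}\Big\{\langle g,f(\theta')\rangle+\|y\|\langle\mu,\theta'\rangle-\langle\bar\omega,q(\theta')\rangle\Big\}.$$

The function $\Phi$ is determined by $(y,X_\perp)$ and is $r$-Lipschitz. By Lemma 5 and a union bound, with probability at least $1-e^{-d}$,

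$$\mathbb E_{g'}\Phi(g_\eta)-\Phi(g)\le C\eta r\sqrt d\quad\text{for all codes and radii.} \tag{14}$$

Now fix $T$ in the intersection of this event with that of Step 1. Let $\theta\in\mathcal F_+(T)$ have the given code and risk at most $r^2$. By (11) and (13), it attains $\Phi(g)$ to within $C\eta^2\sqrt n$. Moreover, $\|X\theta\|\le\|y\|$ and $|\langle\mu,\theta-\theta^*\rangle|\le r$, so

$$\langle g,f(\theta)\rangle=\langle u_0,X(\theta-\theta^*)\rangle-\|y\|\langle\mu,\theta-\theta^*\rangle\le C\sqrt n(1+r).$$

Evaluate the supremum defining $\Phi(g_\eta)$ at $\theta$, and use $1-\cos\eta\le\eta^2$:

$$\Phi(g_\eta)\ge\Phi(g)+\sin\eta\,\langle g',f(\theta)\rangle-C\eta^2\sqrt n(1+r).$$

Take the supremum over these fits, average over $g'$, and apply (14). Their image under $f$ has width at most $C\{r\sqrt d+\eta\sqrt n(1+r)\}$.

**Step 5: conclusion.** We have $\eta\sqrt n\le\Delta\sqrt d$ and $\Delta\le\min(r,1)$, so this width is at most $Cr\sqrt d$. By (F2), the union over codes adds at most $Cr\sqrt d$. Replacing $\Sigma_0$ by $\Sigma=\Sigma_0+\mu\mu^\top$ adds at most $r$. Thus $W(r)\le Cr\sqrt d$ at each of the dyadic radii. Since $W$ is nondecreasing and constant beyond $2^N\Delta$, the bound holds for all $r\ge\Delta$. Apply Theorem 5. $\square$

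### A.5 Cross-validation

**Proof of Theorem 3.** Sections A.3 and A.4 verify (4) for each $T_i$. Apply statement 2 of Theorem 5 to each pair $(T_i,V_i)$ and take a union bound. That statement is uniform over fits, so the data-dependent restriction of $\Lambda$ is allowed.

Let $d'=d+\log N$, $F(\rho)=C\delta(d',\nu,\rho)$ and $\rho_\lambda=K^{-1}\sum_iR(\hat\theta_i(\lambda))$. The function $F$ is continuous, increasing and concave. By Jensen's inequality, the cross-validation criterion is within $F(\rho_\lambda)$ of $\rho_\lambda$, apart from a term free of $\lambda$. Hence

$$\rho_{\hat\lambda}\le R_K^*+F(R_K^*)+F(\rho_{\hat\lambda}).$$

For $c$ small, $F(\rho)\le\rho/2+C\nu^2d'/n_V$. This gives $\rho_{\hat\lambda}\le3R_K^*+C\nu^2d'/n_V$. Substituting back, $\rho_{\hat\lambda}\le R_K^*+C\delta(d',\nu,R_K^*)$. Finally, $R(\bar\theta)\le\rho_{\hat\lambda}$ by convexity. $\square$

### A.6 Proof of Theorem 4

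Write $m=n_T=n_V$ and rescale so that $\sigma^2=m$. Define $A,z,\xi$ as in Section A.3, and define $A',z'$ likewise from $V$. Zero is a fit, so $R^*=0$. We must show that $\|\hat\theta\|^2\ge cD$ with probability at least $c$.

With probability at least $15/16$, the eigenvalues of $A^\top A$ and $A'^\top A'$ lie in $[1/2,2]$, and $\|z\|\ge\sqrt m/2$. Also $\xi=(\|z\|/\sqrt m)g$ with $g$ standard normal.

**Step 1: gaps between order statistics.** In block $b$, consider the even integers $l\ge0$ with $\sqrt{p_b}/32\le4^l\le(p_b+1)/2$. Their number is at least one and is of order $\log(ep_b)$. So the number $N_0$ of pairs $(b,l)$ is of order $D$. Pad each sorted block with zeros.

Let $\Lambda(x)=-\log\Pr(|g_1|>x)$, which satisfies $\Lambda'(x)\le1+x$. By Rényi's representation of exponential order statistics, the variables $\Lambda(g^\downarrow_{b,j})$ have the joint law of $\sum_{i=j}^{p_b}E_i/i$, with independent standard exponential $E_i$.

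For $j=4^l$, the sum $\sum_{i=j}^{2j-1}E_i/i$ is at least $1/4$ with probability at least $1/2$. Also $g^\downarrow_{b,1}\le C\sqrt{\log(ep_b)}$ with probability at least $3/4$. So, for a small absolute constant $c_0$, with probability at least $1/4$,

$$g^\downarrow_{b,4^l}-g^\downarrow_{b,4^{l+1}}\ge\frac c{\sqrt{\log(ep_b)}}\ge2c_02^{-l}.$$

Call such a pair *good*. With probability at least $1/8$, there are at least $N_0/8$ good pairs. Condition on $(A,z,A')$ in the intersection of this event with the preceding one, which has probability at least $1/16$.

**Step 2: many separated sorted vectors.** For each good pair, define a vector supported on block $b$ by

$$u^{(b,l)}_j=c_02^{-l}\min\left\{1,\ \frac{(\xi^\downarrow_{b,j}-\xi^\downarrow_{b,4^{l+1}})_+}{\xi^\downarrow_{b,4^l}-\xi^\downarrow_{b,4^{l+1}}}\right\}.$$

It decreases only between positions $4^l$ and $4^{l+1}$, and there no faster than $\xi^\downarrow$. Let $u$ be the sum of any subset of these vectors. Then $u$ and $\xi^\downarrow-u$ are nonnegative and nonincreasing in each block. Also $u_{b,j}\le4c_0/\sqrt j$, so $\|u\|^2\le CD$.

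For even $l$, the difference of two such sums is constant on the positions in $[4^{l-1},4^l]$ and on those in $[4^{l+1},4^{l+2}]$. If exactly one sum includes $u^{(b,l)}$, the two constants differ by $c_02^{-l}$. These two intervals then contribute at least $3c_0^2/8$ to the squared distance. Each interval is counted at most twice.

The Varshamov–Gilbert bound provides at least $e^{N/8}$ points of $\{0,1\}^N$ at mutual Hamming distance at least $N/4$. Applied to the good pairs, it gives between $e^{cD}$ and $e^{CD}$ sums $u$ at mutual distance at least $c\sqrt D$.

**Step 3: many separated fits.** Let $M$ be a large constant. For each such $u$, arrange $u/M$ with the signs and ordering of $\xi$, and call the result $\theta_0$. Let $\theta_u$ be the least squares solution over the convex hull of $\{\pi\theta_0:\pi\in G\}$. This is a fit, and $\|\theta_u\|\le\|\theta_0\|$.

By (6), $\theta_0$ maximizes $\langle\xi-M\theta_0,\cdot\rangle$ over that hull. Hence

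$$\frac M2\|\theta_0-\theta_u\|^2\le M\langle\theta_0,\theta_0-\theta_u\rangle\le\langle\xi,\theta_0-\theta_u\rangle\le\frac12\|A\theta_0\|^2\le\|\theta_0\|^2,$$

where the third inequality is the optimality of $\theta_u$. For large $M$, the fits $\theta_u$ have norms at most $C\sqrt D/M$ and mutual distances at least $c\sqrt D/M$, with $c,C$ free of $M$.

**Step 4: selection.** Let

$$U=\max_u\{2\langle z',A'\theta_u\rangle-\|A'\theta_u\|^2\}$$

be the best improvement in validation loss over the zero fit. By (F1), $\mathbb EU\ge cD/M-CD/M^2$. Fixing $M$ large gives $\mathbb EU\ge c_1D$. The usual bound for Gaussian maxima gives $\mathbb EU^2\le CD^2$.

If $\|\hat\theta\|\le r$, then

$$U\le Y:=2\sup\{\langle z',A'\theta\rangle:\theta\in\mathcal F(T),\ \|\theta\|\le r\}.$$

Here $Y\ge0$. Lemma 2 with empty heads, (F1) and (F3) give $\mathbb EY\le Cr\sqrt D$. By Cauchy–Schwarz,

$$c_1D\le Cr\sqrt D+CD\,\Pr(\|\hat\theta\|>r)^{1/2}.$$

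Take $r$ to be a small multiple of $\sqrt D$. $\square$

### A.7 Examples: detailed derivations

**Example 4.** Use the penalty equal to zero on $\{\pi\theta:\pi\in G\}$ and infinite elsewhere. If $\|\theta-\theta^*\|\le1/4$, all other points of this set are at distance more than one from $\theta^*$. So, with probability tending to one, every such $\theta$ is a fit. This includes $\theta^*$ and the validation least squares estimate. Thus $R^*=0$, $\hat\theta$ is that estimate, and its rescaled risk converges in law to $\chi_p^2$.

**Example 5.** Put $\tilde h_i=\sqrt m\,\sigma^{-1}\sum_{j\le i}(\theta_j-\theta_j^*)$, so that $mR(\theta)/\sigma^2=\|\tilde h\|^2$. Near $\theta^*$, Lemma 1 says that $\theta$ is a fit exactly when $v_1\ge\dots\ge v_p\ge0$. Taking successive differences, this is the coordinatewise condition $\tilde G\tilde h\le\tilde\xi$, where $\tilde G=\tilde X_T^\top\tilde X_T/m\to I$ and $\tilde\xi=\tilde X_T^\top\epsilon_T/(\sigma\sqrt m)$.

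Training least squares is a fit, so both the oracle and $\hat\theta$ converge to $\theta^*$. With probability tending to one, they solve strictly convex quadratic programs over this polyhedron. By continuity, their rescaled errors converge jointly in law to the coordinatewise minima $\min(g,0)$ and $\min(g,g')$, for independent standard normal $g,g'$. These have expected squared norms $p/2$ and $p$.

## References

Amelunxen, D., Lotz, M., McCoy, M. B. and Tropp, J. A. (2014). Living on the edge: phase transitions in convex programs with random data. *Information and Inference* 3.

Bellec, P. C. (2018). The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.

Bellec, P. C. and Yang, D. (2020). The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers. *ICML*.

Bengio, Y. (2000). Gradient-based optimization of hyperparameters. *Neural Computation* 12.

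Beran, R. and Dümbgen, L. (1998). Modulation of estimators and confidence sets. *Annals of Statistics* 26.

Bogdan, M., van den Berg, E., Sabatti, C., Su, W. and Candès, E. J. (2015). SLOPE: adaptive variable selection via convex optimization. *Annals of Applied Statistics* 9.

Celentano, M. (2019). Approximate separability of symmetrically penalized least squares in high dimensions: characterization and consequences. arXiv:1906.10319.

Celentano, M. and Montanari, A. (2022). Fundamental barriers to high-dimensional regression with convex penalties. *Annals of Statistics* 50.

Feng, J. and Simon, N. (2019). An analysis of the cost of hyper-parameter selection via split-sample validation, with applications to penalized regression. arXiv:1903.12297.

Hu, H. and Lu, Y. M. (2019). SLOPE for sparse linear regression: asymptotics and optimal regularization. arXiv:1903.11582.

Le, T. Q., Nguyen, A. T. and Nguyen, V. A. (2026). Provably data-driven multiple hyper-parameter tuning with structured loss function. arXiv:2602.02406.

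Lecué, G. and Mitchell, C. (2012). Oracle inequalities for cross-validation type procedures. *Electronic Journal of Statistics* 6.

Lewis, A. S. (1996). Group invariance and convex matrix analysis. *SIAM Journal on Matrix Analysis and Applications* 17.

Liaw, C., Mehrabian, A., Plan, Y. and Vershynin, R. (2017). A simple tool for bounding the deviation of random matrices on geometric sets. In *Geometric Aspects of Functional Analysis*. Springer.

Nguyen, A. T. and Nguyen, V. A. (2026). Tight bounds for data-driven multiple hyper-parameter tuning with structured loss function. arXiv:2608.17343.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206. Springer.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Zhang, Y. and Bu, Z. (2021). Efficient designs of SLOPE penalty sequences in finite dimension. *AISTATS*. arXiv:2102.07211.
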